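# Analyticity and Sharp Lipschitz Bounds for Stable ALS Microsteps in Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grasedyck and Krämer proved that the regularized microstep of their tensor completion method SALSA depends continuously on the iterate, even where the TT-rank changes. We show that this map is real analytic on the whole tensor space, and we determine its sensitivity. Let $\omega$ be the regularization parameter and $\rho$ the Hamming covering radius of the sampling set, as seen from the active core. For every sampling set with nonzero data, the Lipschitz constant on a ball has the exact order $\omega^{-\rho-1}$. A truncation of size $\varepsilon$ next to the active core changes the update by only $O(\omega^{-\rho-2}\varepsilon^2)$, which is sharp as well. The upper bounds are explicit, hold in every tree format, and involve neither ranks nor small singular values nor spectral gaps. For sparsely sampled tensor trains, we find the worst-case Lipschitz constant up to an absolute factor. Finally, if $\rho\ge1$, no method consistent with alternating least squares achieves a better order than $\omega^{-2}$, and one additional diagonal penalty attains this order.

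**Keywords.** tensor completion, tensor train, tree tensor network, ALS, SALSA, stability, Lipschitz constant, covering radius

**AMS subject classifications.** 15A69, 65F22, 65F35, 90C31

## 1 Introduction

A rank-adaptive completion algorithm repeatedly inserts and removes small singular values. These operations hardly move the iterate, but they can completely alter the next step of alternating least squares (ALS). Grasedyck and Krämer [7] therefore introduced a penalty built from the inverse singular values of the current iterate. Their main result, [7, Theorem 5.14], states that the resulting microstep is continuous across all ranks, in contrast to the unregularized one.

That theorem is proved by passing to limits of singular subspaces and gives no rate. It leaves open how small a truncation has to be, and what remains of stability while the algorithm drives its regularization parameter to zero. This article answers both questions.

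### 1.1 Quantitative Stability in a Matrix Completion Example

**Definition 1.1 (Stability, following [7, Definition 1.1]).** Suppose that the tensor produced by a microstep depends only on the tensor $A$ represented by its input, where the representation has minimal rank. The microstep is *stable* if the induced map $A\mapsto f(A)$ is continuous on the whole tensor space.

The penalty in [7] damps singular directions below a level $\omega$. One might hence expect a Lipschitz constant of order $1/\omega$. This fails as soon as entries are missing.

**Example 1.2 (Extrapolation to an unobserved row).** Let only the first row of a $2\times2$ matrix be observed, with both entries equal to one. Let the iterate have the columns $(h,1)^T$ and $0$. The microstep for the right factor ([7, Theorem 3.5] with $\zeta_1=1$) replaces both columns by
$$\frac{h}{h^2+\omega^2/2}\,(h,1)^T .$$
The observed entry has slope $O(\omega^{-1})$ in $h$. The unobserved entry has slope $2\omega^{-2}$ at $h=0$.

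In a tensor, an entry can differ from the nearest sample in several coordinates, and each of them costs a further factor $1/\omega$. The largest number of such coordinates is the covering radius $\rho$. Our main result, Theorem 4.1, makes this precise:

- The microstep is a rational map without real poles, for all parameters admitted in the stability statement of [7].
- For positive weights and nonzero data, its $m$-th derivative on a ball has the exact order $\omega^{-\rho-m}$, for every $m$ and every sampling set.
- Truncations next to the active core act only to second order, with a constant of exact order $\omega^{-\rho-2}$.

For the inner cores of a sparsely sampled tensor train, the Lipschitz constant is thus of order $\omega^{-3}$. Theorem 5.2 lowers this to the optimal order $\omega^{-2}$ by a change of the penalty.

### 1.2 Relation to Earlier Work

The closest result is [7, Theorem 5.14]. The method, the notion of stability, the filter and the restricted isometry properties used below all come from that paper. Krämer's thesis [9] develops these concepts further. Alternating reweighted methods related to SALSA appear in [10] for matrices and in [11] for tree networks, and the rank adaption is also used in [13]. For the non-alternating reweighted iteration, whose weight $(AA^T+\gamma I)^{-1}$ is never singular, rationality of the update is noted in [10, Corollary 3.6]. We know of no earlier modulus of continuity or differentiability result for the SALSA microstep across ranks, although we could not consult the full text of [9].

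Error bounds that are insensitive to small singular values are known for low rank time integrators [8] and for regularized parametric dynamics [4]. The sensitivity of a recovered matrix to its data is studied in [2]. These results concern other maps than the one considered here.

Several of our tools are standard. Regression with Kronecker product features is used in [1, 5], with kernels given in advance. The derivative of a least squares solution goes back to [6]. The covering radius comes from coding theory [3], and the density in Definition 2.2 is the noise operator [12] applied to the sampling set.

**Outline.** Section 2 fixes the notation. Section 3 removes the inverse singular values from the microstep and provides the basic estimates. Section 4 contains the main theorem and its consequences for sparse sampling and restricted isometry constants. Section 5 treats the optimal order, and Section 6 returns to $d$-dimensional formats.

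## 2 Notation and Reduction to a Single Core

A microstep changes one core. We merge all modes behind each of its $k\ge1$ edges (see Section 6). With $[n]=\{1,\dots,n\}$, let
$$K=[k],\qquad \mathcal I=[n_1]\times\dots\times[n_k],\qquad \mathbb V=\mathbb R^{[n_0]\times\mathcal I},$$
where $n_0\ge1$ and $n_1,\dots,n_k\ge2$. A tensor $A\in\mathbb V$ has slices $A(j)\in\mathbb R^{\mathcal I}$, $j\in[n_0]$. For $i\in K$, its matricization with mode $i$ as row index is $A^{(i)}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $e_a$ for unit vectors. The convex set
$$\mathcal B_R=\{A\in\mathbb V : \|A^{(i)}\|_2\le R\text{ for all } i\in K\}$$
contains the Frobenius ball of radius $R>0$.

The slice $B(j)$ of the target $B\in\mathbb V$ is known on a set $S(j)\subset\mathcal I$, and $\|B\|_S^2=\sum_j\sum_{s\in S(j)}B(j)_s^2$. At least one $S(j)$ is nonempty. Minima and maxima over $j$ refer to the nonempty ones.

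Fix weights $\zeta_J\ge0$ for $J\subset K$, with $\zeta_\emptyset=1$ and $\zeta_K>0$. For $\omega>0$, put
$$c_J=\zeta_J\prod_{i\in J}\frac{\omega^2}{n_i}.$$

**Definition 2.1 (Regularized microstep).** Let $A\neq0$, and let $A^{(i)}=U_i\Sigma_iV_i^T$ be SVDs with invertible $\Sigma_i$. Let $W^{J,s}$ be the Kronecker product whose $i$-th factor is $\Sigma_i^{-1}$ for $i\in J$ and the row $(U_i)_{s_i,:}$ for $i\notin J$. Then
$$f_\omega(A)(j)=(U_1\otimes\dots\otimes U_k)N,$$
where $N$ minimizes
$$\sum_{s\in S(j)}\big(W^{\emptyset,s}N-B(j)_s\big)^2+\sum_{J\ne\emptyset}c_J\sum_{s\in S(j)}\|W^{J,s}N\|^2. \tag{2.1}$$
If $A=0$ or $S(j)=\emptyset$, we set $f_\omega(A)(j)=0$.

For $k=2$, this is the microstep of [7, Theorems 5.6 and 5.14], with $(n_0,n_1,n_2)=(n_N,n_L,n_R)$ and $(\Sigma_1,\Sigma_2)=(\Gamma,\Theta)$. For $k=1$, it is the matrix microstep of [7, Theorem 3.5]. The SALSA algorithm uses *product weights*, $\zeta_J=\prod_{i\in J}\zeta_{\{i\}}>0$. Directly from (2.1),
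$$f_{\gamma\omega}(\gamma A)=f_\omega(A)\qquad(\gamma>0). \tag{2.2}$$

We call $A_0$ a *truncation* of $A$ if, for some $i\in K$, the matrix $A_0^{(i)}$ arises from an SVD of $A^{(i)}$ by setting some singular values to zero.

For the rest of this section, all weights are positive. Set
$$\omega_i^2=\omega^2\min_{J\not\ni i}\frac{\zeta_{J\cup\{i\}}}{\zeta_J},\qquad \alpha_i=\frac{\omega_i^2}{n_i},\qquad q_i=\frac{\omega_i^2}{R^2+\omega_i^2}.$$
Then, with equality for product weights,
$$c_{J\cup\{i\}}\ge\alpha_ic_J\quad(i\notin J),\qquad c_J\ge\prod_{i\in J}\alpha_i. \tag{2.3}$$

**Definition 2.2 (Covering radius and smoothed density).** Let $\operatorname{dist}(s,t)=|\{i:s_i\ne t_i\}|$. We define
$$\rho=\max_j\max_{t\in\mathcal I}\min_{s\in S(j)}\operatorname{dist}(s,t)\in\{0,\dots,k\},$$
$$w_j(t)=\sum_{s\in S(j)}\prod_{i\in K}\Big((1-q_i)\delta_{s_it_i}+\frac{q_i}{n_i}\Big),\qquad w=\min_{j,t}w_j(t).$$

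We write $a\asymp b$ if $a/b$ stays between positive constants as $\omega/R\to0$, all other data being fixed. The summand for $s$ in $w_j(t)$ has order $(\omega/R)^{2\operatorname{dist}(s,t)}$. Hence
$$w\asymp(\omega/R)^{2\rho}. \tag{2.4}$$
If $\rho=0$, then $w=1$.

**Definition 2.3 (Size of a perturbation).** Partition each $S(j)$ into classes of samples that agree outside mode $i$. The set $\phi\subset[n_i]$ of $i$-th coordinates of a class is an *$i$-fibre*. For a matrix $D$ with $n_i$ rows and for $\Delta\in\mathbb V$, let
$$\eta_i(D)=\max_\phi\frac{\|D_{\phi,:}\|_2}{\sqrt{\alpha_i|\phi|}},\qquad \eta(\Delta)=\sum_{i\in K}\eta_i(\Delta^{(i)}),$$
where $\phi$ ranges over all $i$-fibres and the full set $[n_i]$.

If $\ell_i\ge1$ is the smallest size of an $i$-fibre, then
$$\eta_i(D)\le\frac1{\omega_i}\min\Big\{\sqrt{n_i/\ell_i}\,\|D\|_2,\ \sqrt{n_i}\,\max_a\|D_{a,:}\|\Big\}. \tag{2.5}$$

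## 3 The Microstep without Inverse Singular Values

### 3.1 A Formula Valid for All Ranks

Fix $j$ with $S(j)\neq\emptyset$. Let $X=(X_1,\dots,X_k)$, where $X_i$ has $n_i$ rows and any number of columns. Let $X^{J,s}$ be the Kronecker product whose $i$-th factor is the identity for $i\in J$ and the row $(X_i)_{s_i,:}$ for $i\notin J$. We define:

- $\Phi(X)=X_1\otimes\dots\otimes X_k$;
- $\Psi(X)$, the vertical stack of the blocks $\sqrt{c_J}\,X^{J,s}$ for $J\subset K$ and $s\in S(j)$;
- $b$, the vector with entry $B(j)_s$ in block $(\emptyset,s)$ and zeros in all other blocks.

For real $X$, the blocks with $J=K$ give
$$H(X):=\Psi(X)^T\Psi(X)\succeq c_K|S(j)|\,I. \tag{3.1}$$
Thus $\|\Psi(X)z-b\|^2$ has a unique minimizer $z$, and we set
$$F(X)=\Phi(X)z=\Phi(X)H(X)^{-1}\Psi(X)^Tb. \tag{3.2}$$

**Lemma 3.1 (Dependence on Gram matrices only).** *For real $X$, the vector $F(X)$ depends only on the matrices $X_iX_i^T$. If these equal $A^{(i)}(A^{(i)})^T$ for all $i$, then $F(X)=f_\omega(A)(j)$.*

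*Proof.* Replace $X_i$ by $X_iQ$, with $Q$ orthogonal, and apply $Q^T$ to mode $i$ of $z$. This changes neither $\|\Psi z-b\|$ nor $\Phi z$.

Next, append a zero column to $X_i$. The new coordinates of $z$ enter neither $\Phi z$ nor the blocks with $i\notin J$. In the blocks with $i\in J$, they occupy rows of their own, in which $b$ vanishes. So they are zero at the minimizer, and $F$ is unchanged.

Two real matrices with the same Gram matrix differ by an orthogonal right factor once they are padded to the same width. This proves the first claim. For the second, take $X_i=U_i\Sigma_i$. The substitution $N=(\bigotimes_i\Sigma_i)z$ turns (2.1) into $\|\Psi(X)z-b\|^2$. For $A=0$, both sides vanish. ∎

### 3.2 Relative Perturbation Bounds

In this subsection, all weights are positive. Let $\bar\Psi$ be defined like $\Psi$, with $\mathcal I$ in place of $S(j)$ and $\prod_{i\in J}\alpha_i$ in place of $c_J$. Its blocks with $J=\emptyset$ form $\Phi$, and
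$$\bar H:=\bar\Psi^T\bar\Psi=G_1\otimes\dots\otimes G_k,\qquad G_i=X_i^TX_i+\omega_i^2I.$$

Inequality (3.1) alone does not give the right powers of $\omega$. Instead, we bound the perturbation of each block $J$ by the neighbouring block $J\cup\{i\}$.

**Lemma 3.2 (Perturbation of the factors).** *For real or complex $X$, $D=(D_1,\dots,D_k)$ and $z$,*
$$\|(\Psi(X+D)-\Psi(X))z\|\le\Big(\prod_i\big(1+\eta_i(D_i)\big)-1\Big)\|\Psi(X)z\|.$$
*The same holds for $\bar\Psi$.*

*Proof.* Suppose first that only $D_i$ is nonzero. Then only blocks with $i\notin J$ change. Fix such a $J$ and a class of samples with fibre $\phi$. The vector $X^{J\cup\{i\},s}z$ is the same for all $s$ in the class. Let $Z$ be its matricization with mode $i$ as row index. By (2.3), the contribution of $J$ and this class to the squared left-hand side is
$$c_J\|D_{i}{}_{\phi,:}\,Z\|^2\le\eta_i(D_i)^2\,c_J\alpha_i|\phi|\,\|Z\|^2\le\eta_i(D_i)^2\,c_{J\cup\{i\}}|\phi|\,\|Z\|^2 .$$
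Here $c_{J\cup\{i\}}|\phi|\|Z\|^2$ is the contribution of $J\cup\{i\}$ and the same class to $\|\Psi(X)z\|^2$. Summation proves the claim in this case.

In general, change one factor after another. Step $i$ moves $\Psi z$ by at most $\eta_i(D_i)\prod_{l<i}(1+\eta_l(D_l))\,\|\Psi(X)z\|$, and these bounds telescope. The proof for $\bar\Psi$ is the same, with $\phi=[n_i]$. ∎

**Lemma 3.3 (Comparison with full sampling).** *If $X$ is real and $\|X_i\|_2\le R$ for all $i$, then $H\succeq w\bar H$. In particular,*
$$\|\Phi z\|\le\|\bar\Psi z\|\le w^{-1/2}\|\Psi z\|.$$

*Proof.* Put $C_{i,a}=(X_i)_{a,:}^T(X_i)_{a,:}+\alpha_iI$. Then $\sum_aC_{i,a}=G_i$. Since $G_i\preceq(R^2+\omega_i^2)I$, we also have $C_{i,a}\succeq(q_i/n_i)G_i$. Hence
$$E_{i,a}:=\frac{C_{i,a}-(q_i/n_i)G_i}{1-q_i}\succeq0,\qquad\sum_aE_{i,a}=G_i,$$
and therefore
$$C_{i,a}=\sum_{a'}\Big((1-q_i)\delta_{aa'}+\frac{q_i}{n_i}\Big)E_{i,a'}.$$
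Using (2.3) and expanding the Kronecker products, we obtain
$$H\succeq\sum_{s\in S(j)}\bigotimes_iC_{i,s_i}=\sum_{t\in\mathcal I}w_j(t)\bigotimes_iE_{i,t_i}\succeq w\bigotimes_iG_i. \tag{3.3}$$
For product weights, the first inequality is an equality. ∎

**Lemma 3.4 (Additional columns act quadratically).** *Let $X$ be as in Lemma 3.3, and let $X'$ arise by replacing $X_i$ with $[X_i,\,D]$ for a real matrix $D$. Then*
$$\|F(X')-F(X)\|\le2w^{-1/2}\eta_i(D)^2\|b\|.$$

*Proof.* Write $\delta=\eta_i(D)$ and $\Psi=\Psi(X)$. Let $X^D$ and $X^0$ arise from $X$ by replacing $X_i$ with $D$ and with the zero matrix of the size of $D$, respectively. Put
$$\Lambda=\Psi(X^0),\qquad M=\Psi(X^D)-\Psi(X^0).$$
The matrix $M$ is supported on the blocks with $i\notin J$. Their row sets do not depend on the width of the $i$-th factor, so we may regard $M$ as a map into the codomain of $\Psi$. After splitting the unknown according to the columns of $[X_i,D]$, the objective for $X'$ reads
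$$\|\Psi z_0+Mz_1-b\|^2+\|\Lambda z_1\|^2 .$$

Let $(z_0,z_1)$ be its minimizer and $r=b-\Psi z_0-Mz_1$. Comparison with the zero vector gives $\|r\|\le\|b\|$, and Lemma 3.2 gives $\|Mz_1\|\le\delta\|\Lambda z_1\|$. Stationarity in $z_1$ yields $\|\Lambda z_1\|^2=\langle r,Mz_1\rangle$. Thus
$$\|\Lambda z_1\|\le\delta\|b\|,\qquad\|Mz_1\|\le\delta^2\|b\|.$$

Let $z$ be the minimizer for $X$. By stationarity in $z_0$, the vector $\Psi(z-z_0)$ is the orthogonal projection of $Mz_1$ onto the range of $\Psi$. Lemma 3.3 then shows
$$\|\Phi(X)(z_0-z)\|\le w^{-1/2}\delta^2\|b\|.$$
Since $\Phi(X^0)=0$, Lemma 3.2 for $\bar\Psi$ and Lemma 3.3 for $X^0$ give
$$\|\Phi(X^D)z_1\|\le\delta\|\bar\Psi(X^0)z_1\|\le\delta w^{-1/2}\|\Lambda z_1\|\le w^{-1/2}\delta^2\|b\|.$$
The claim follows from $F(X')-F(X)=\Phi(X)(z_0-z)+\Phi(X^D)z_1$. ∎

## 4 Sharp Stability of the Regularized Microstep

### 4.1 Analyticity, Lipschitz Constant and Truncation

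For $m\ge0$, let $L_m$ be the supremum of $\|\mathrm D^mf_\omega(A)[\Delta,\dots,\Delta]\|$ over $A\in\mathcal B_R$ and $\|\Delta\|\le1$. These derivatives exist by part (a) below, and $L_1$ is the Lipschitz constant of $f_\omega$ on $\mathcal B_R$. Let $L_{\rm tr}$ be the smallest constant such that
$$\|f_\omega(A)-f_\omega(A_0)\|\le L_{\rm tr}\|A-A_0\|^2$$
for all truncations $A_0$ of tensors $A\in\mathcal B_R$.

**Theorem 4.1 (Analyticity and sharp stability).** *Let $\omega>0$, and let the sampling set be arbitrary.*

**(a)** *Each entry of $f_\omega$ is a rational function of $A$ whose denominator has no real zero. In particular, $f_\omega$ is real analytic on all of $\mathbb V$.*

*Let now all weights be positive, and put $C=\|B\|_S/\sqrt w$.*

**(b)** *For $A,A'\in\mathcal B_R$ of arbitrary ranks, $\Delta\in\mathbb V$ and $m\ge0$,*
$$\|f_\omega(A)-f_\omega(A')\|\le\sqrt5\,C\,\eta(A-A'),$$
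$$\|\mathrm D^mf_\omega(A)[\Delta,\dots,\Delta]\|\le3\,m!\,C\,\big(5\eta(\Delta)\big)^m .$$

**(c)** *If $A_0=A-E$ is a truncation of $A\in\mathcal B_R$, then*
$$\|f_\omega(A)-f_\omega(A_0)\|\le2C\sum_{i\in K}\eta_i(E^{(i)})^2 .$$

**(d)** *If no sampled entry of $B$ is zero, then for every $m\ge0$,*
$$L_m\asymp\Big(\frac R\omega\Big)^{\rho}\omega^{-m}.$$
*If moreover $n_0\ge2$, then $L_{\rm tr}\asymp(R/\omega)^\rho\,\omega^{-2}$.*

*Proof.* It suffices to prove (a)–(c) for one nonempty slice, with $\|b\|$ in place of $\|B\|_S$, and to sum the squared bounds over $j$.

*1. Analyticity.* Let $X_i=[A^{(i)},0]$, with one zero column that will be needed in Section 4.3. This tuple is linear in $A$, and $f_\omega(A)(j)=F(X)$ by Lemma 3.1. Formula (3.2) is rational with denominator $\det H(X)$, which is positive by (3.1).

*2. Lipschitz bound.* Let $D_i=[\Delta^{(i)},0]$ and $\eta=\eta(\Delta)$. A dot denotes the derivative along $X+\tau D$ at $\tau=0$. Lemma 3.2 implies, for all $v$,
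$$\|\dot\Psi v\|\le\eta\|\Psi v\|,\qquad\|\dot\Phi v\|\le\eta\|\bar\Psi v\|.$$
Let $z$ be the minimizer and $r=b-\Psi z$, so that $\|r\|^2+\|\Psi z\|^2=\|b\|^2$. Differentiating the normal equation gives
$$H\dot z=\dot\Psi^Tr-\Psi^T\dot\Psi z. \tag{4.1}$$
The inner product with $\dot z$ shows $\|\Psi\dot z\|\le\eta(\|r\|+\|\Psi z\|)$. By Lemma 3.3,
$$\|\dot F\|\le\|\Phi\dot z\|+\|\dot\Phi z\|\le w^{-1/2}\eta\,\big(\|r\|+2\|\Psi z\|\big)\le\sqrt5\,w^{-1/2}\eta\,\|b\|. \tag{4.2}$$
Integration over the segment from $A$ to $A'$ proves the first bound in (b).

*3. Higher derivatives.* Let $\Delta\neq0$, and let $\tau\in\mathbb C$ satisfy $|\tau|\le1/(5\eta)$. Put $\gamma=\exp(1/5)$, so that $\gamma^2<3/2$. The matrix $Q=\Psi(X)H^{-1/2}$, where $H=H(X)$, has orthonormal columns. By Lemma 3.2,
$$Q_\tau:=\Psi(X+\tau D)H^{-1/2}\quad\text{satisfies}\quad\|Q_\tau-Q\|_2\le\gamma-1 .$$
Hence $\|Q_\tau^TQ_\tau-I\|_2\le\gamma^2-1<1/2$, where the transpose is taken without conjugation. Therefore
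$$\tau\mapsto\Phi(X+\tau D)H^{-1/2}\,(Q_\tau^TQ_\tau)^{-1}\,Q_\tau^Tb$$
is a holomorphic extension of $F(X+\tau D)$ to this disc. Lemmas 3.2 and 3.3 give $\|\Phi(X+\tau D)H^{-1/2}\|_2\le\gamma w^{-1/2}$. The extension is thus bounded by $2\gamma^2w^{-1/2}\|b\|\le3w^{-1/2}\|b\|$. Cauchy's estimate proves the second bound in (b).

*4. Truncation.* Let the truncation act in mode $l$. Then $A_0^{(l)}(E^{(l)})^T=0$, since the two matrices involve different right singular vectors. For $i\ne l$, we have $A_0^{(i)}=A^{(i)}\Pi$ and $E^{(i)}=A^{(i)}(I-\Pi)$ with an orthogonal projector $\Pi$. So $A_0^{(i)}(E^{(i)})^T=0$ as well.

Consequently, $[A_0^{(i)},E^{(i)}]$ has the same Gram matrix as $A^{(i)}$ for every $i$. Both it and $A_0^{(i)}$ have spectral norm at most $R$. Starting from $X_i=A_0^{(i)}$, we append the matrices $E^{(i)}$ one after another. Lemmas 3.1 and 3.4 give (c).

*5. Lower bounds for $\rho\ge1$.* The upper bounds in (d) follow from (b), (c), (2.4) and (2.5). For the lower bounds, (2.2) allows us to take $R=2$ and $\omega\to0$.

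Choose $j$, $t\in\mathcal I$ and a sample $s\in S(j)$ nearest to $t$ such that $\operatorname{dist}(s,t)=\rho$. Number the modes so that $s$ and $t$ differ in the modes $1,\dots,\rho$. Define the unit vectors
$$u_i=\frac{e_{t_i}+\omega e_{s_i}}{\sqrt{1+\omega^2}}\quad(2\le i\le\rho),\qquad u_i=e_{t_i}\quad(i>\rho).$$
For $y\in\mathbb R^{n_0}$, let
$$X_1=e_{t_1}e_1^T+\omega\,e_{s_1}y^T\in\mathbb R^{n_1\times n_0},$$
and let $A_y$ be the tensor with slices $(X_1)_{:,j'}\otimes u_2\otimes\dots\otimes u_k$, $j'\in[n_0]$. It is affine in $y$, and
$$\|A_y-A_{y'}\|=\omega\|y-y'\|,\qquad\nu:=\|A_y\|\to1 .$$
So $A_y\in\mathcal B_2$ for bounded $y$ and small $\omega$. Lemma 3.1 applies with $X_1$ and the single columns $X_i=\nu u_i$, $i\ge2$.

Consider a block $(J,s')$ of $\Psi(X)$. Every mode $i\in J$ contributes a factor $\omega$ through $\sqrt{c_J}$. Every mode $i\notin J$ with $s'_i\ne t_i$ contributes either zero or a factor $\omega$ through the row of $X_i$. Since $\operatorname{dist}(s',t)\ge\rho$, there are at least $\rho$ modes of these two kinds. Hence the block, divided by $\omega^\rho$, converges. Its limit is a multiple of $e_1^T$, $y^T$ or $I$, with a coefficient independent of $y$. It follows that
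$$\omega^{-2\rho}H\to G+a_2yy^T,\qquad G=a_0I+a_1e_1e_1^T,$$
with constants $a_0,a_1,a_2\ge0$. The block $(\{1\},s)$ shows $a_0>0$, and the block $(\emptyset,s)$ shows $a_2\ge1$.

A block $(\emptyset,s')$ vanishes unless $s'_i\in\{s_i,t_i\}$ for all $i$. Since $s$ is a nearest sample, this forces $s'=s$. Thus $\omega^{-\rho}\Psi^Tb\to B(j)_s\,y$. Row $t$ of $\Phi$ tends to $e_1^T$. By (3.2) and the Sherman–Morrison formula,
$$\omega^\rho f_\omega(A_y)(j)_t\ \longrightarrow\ g(y):=B(j)_s\,\frac{e_1^TG^{-1}y}{1+a_2\,y^TG^{-1}y}. \tag{4.3}$$

The function $\tau\mapsto g(\tau e_1)=B(j)_s\,\tau/(a_0+a_1+a_2\tau^2)$ is not a polynomial. For each $m$, it therefore has a nonzero divided difference of order $m$ at some fixed distinct nodes. By the mean value theorem, the corresponding divided difference of the left-hand side of (4.3) has modulus at most $\omega^{\rho+m}L_m/m!$. Hence $\liminf\omega^{\rho+m}L_m>0$.

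For $n_0\ge2$, take $y=e_1+e_2$, and let $A_0$ be the truncation of $A_y$ to its largest singular value in mode 1. The leading eigenprojector of $X_1^TX_1=e_1e_1^T+\omega^2yy^T$ is $e_1e_1^T+O(\omega^2)$. Thus $A_0=A_{e_1}+O(\omega^2)$, and (b) gives
$$f_\omega(A_0)=f_\omega(A_{e_1})+O(\omega^{1-\rho}).$$
Now $g(e_1+e_2)\ne g(e_1)$ and $\|A_y-A_0\|=O(\omega)$. So (4.3) implies $\liminf\omega^{\rho+2}L_{\rm tr}>0$.

*6. Lower bounds for $\rho=0$.* Choose $j$ with $S(j)=\mathcal I$. Problem (2.1) is then diagonal, as in [7, Corollary 5.8]. The coefficient of $B(j)$ at a product of left singular vectors, with singular values $\sigma_1,\dots,\sigma_k$, is multiplied by
$$\Big(\sum_J\zeta_J\prod_{i\in J}\omega^2/\sigma_i^2\Big)^{-1}.$$
If $A$ has the single nonzero entry $\omega\tau$ at position $(j,t)$, then
$$f_\omega(A)(j)_t=B(j)_t\,\frac{\tau^{2k}}{\sum_J\zeta_J\tau^{2k-2|J|}} .$$
This function of $\tau$ is independent of $\omega$ and is not a polynomial. As before, $\liminf\omega^mL_m>0$.

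For the truncation, let $s$ and $t$ differ in mode 1 only, and define $A_y$ as above with $u_i=e_{t_i}$. The tensor for $y=0$ is a truncation of the tensor for $y=e_2$, at distance $\omega$. Entry $(j,s)$ of the update is zero for the former. For the latter, it tends to $B(j)_s/(1+\zeta_{\{1\}})$. Hence $\liminf\omega^2L_{\rm tr}>0$. ∎

Letting $R\to\infty$ in (d), we see that under its assumptions $f_\omega$ is globally Lipschitz if and only if $\rho=0$.

**Remark 4.2 (Lower limit for singular values).** The implementation in [7] raises all singular values in (2.1) to at least some $\sigma_{\min}$. By Lemma 3.1, this amounts to appending to each $U_i\Sigma_i$ a matrix of spectral norm at most $\sigma_{\min}$. For $A\in\mathcal B_R$ and $\sigma_{\min}\le R$, Lemma 3.4 bounds the change of the update by
$$2C\sigma_{\min}^2\sum_i\frac{n_i}{\ell_i\omega_i^2},$$
regardless of how many singular values are raised.

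**Remark 4.3 (Vanishing weights).** If only $\zeta_K>0$ is assumed, then (3.1) and (4.1) still give $\|z\|\le c_K^{-1/2}\|b\|$ and $\|\dot z\|\le2\|\dot\Psi\|_2\|b\|/c_K$. Hence $L_1=O(\omega^{-2k})$ for fixed $R$.

### 4.2 Sparse Sampling in the TT-Format

The implicit constants in Theorem 4.1(d) depend on the mode sizes and the samples. For sparse sampling, the explicit bound in (b) captures the worst case of this dependence too. Since slices are updated independently, we state the result for one slice.

**Theorem 4.4 (Lipschitz constant up to an absolute factor).** *Let $k=2$, with product weights and $\omega_1,\omega_2\le R/2$. Let $S=S(j)$ be the only nonempty sampling set, and let $|S|<\min(n_1,n_2)$. Then*
$$\frac{\Xi}{23}\le\sup_{\|B\|_S=1}L_1\le6\,\Xi,\qquad\Xi=\frac{R^2}{\omega_1\omega_2}\sqrt{\frac{n_1n_2}{|S|}}\ \max_{i=1,2}\frac{\sqrt{n_i/\ell_i}}{\omega_i}.$$

*Proof.* We have $w\ge|S|q_1q_2/(n_1n_2)$ and $q_i\ge\frac45\omega_i^2/R^2$. Theorem 4.1(b) and (2.5) give the upper bound $\frac52\sqrt5\,\Xi<6\,\Xi$.

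For the lower bound, rescale to $R=2$, and let the maximum in $\Xi$ be attained at $i=1$. Choose $s\in S$ such that exactly $\ell_1$ samples have second coordinate $s_2$. Let $p$ samples have first coordinate $s_1$. These lie in different classes of Definition 2.3 for mode 1, so $p\,\ell_1\le|S|$. For $i=1,2$, choose an index $t_i$ that no sample uses in mode $i$. Put
$$h_1^2=\alpha_1\ell_1\le1,\qquad h_2^2=\alpha_2|S|/\ell_1\le1,\qquad\nu_i^2=1+h_i^2 .$$
Then $\Xi=4/(h_1^2h_2)$.

Let $B(j)=e_s$. Let $A_\pm\in\mathcal B_2$ have the single nonzero slice $v_\pm\otimes v$, where $v_\pm=e_{t_1}\pm h_1e_{s_1}$ and $v=e_{t_2}+h_2e_{s_2}$. Lemma 3.1 applies with $X_1=\nu_2v_\pm$ and $X_2=\nu_1v$. The scalar $H$ is the same for both signs, and
$$H\le\nu_1^2\nu_2^2\big(h_1^2h_2^2+p\,\alpha_2h_1^2+\ell_1\alpha_1h_2^2+\alpha_1\alpha_2|S|\big)\le4\nu_1^2\nu_2^2h_1^2h_2^2 .$$
The values $f_\omega(A_\pm)(j)_t=\pm\nu_1^2\nu_2^2h_1h_2/H$ therefore differ by at least $1/(2h_1h_2)$. Since $\|A_+-A_-\|\le2\sqrt2\,h_1$, we obtain $L_1\ge\Xi/(16\sqrt2)>\Xi/23$. ∎

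### 4.3 Local Bounds and Restricted Isometry Properties

In this subsection, we assume product weights and that no $S(j)$ is empty. Let $\lambda_-(A)$ and $\lambda_+(A)$ be the minimum and the maximum, over all $j$ and $z\neq0$, of
$$\frac{\|\Psi(X)z\|^2}{\|\bar\Psi(X)z\|^2},\qquad X_i=[A^{(i)},0]. \tag{4.4}$$
Steps 2 and 3 above use only the inequality $H\succeq w\bar H$ at the point $A$. So (4.2) and the derivative bound in Theorem 4.1(b) hold with $\lambda_-(A)$ in place of $w$.

If one takes $X_i=U_i\Sigma_i$ in (4.4), the ratio of the extreme values is the squared condition number that characterizes the *stabilized internal tensor restricted isometry property*, siTRIP [7, Lemma 5.16]. Grasedyck and Krämer leave open how this property behaves under perturbation and whether it should be modified.

Without the zero column, the ratio can jump when the rank changes. Take $k=1$, $A=\operatorname{diag}(1,\varepsilon)$, $S(1)=S(2)=\{1\}$ and $\omega_1^2=2$. For $\varepsilon>0$, we have $H=\operatorname{diag}(2,1)$ and $\bar H=\operatorname{diag}(3,2+\varepsilon^2)$. The ratio tends to $4/3$ as $\varepsilon\to0$, but it equals $1$ at $\varepsilon=0$. The zero column removes such jumps, as we show next.

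A tensor $A\ne0$ has the unregularized property, iTRIP [7, Definition 5.10], exactly if the rows $S(j)$ of $\bigotimes_iU_i$ have full column rank for every $j$.

**Proposition 4.5 (Isometry constants under perturbation).**

**(a)** *For all $A,A'\in\mathbb V$, we have $|\log\lambda_\pm(A)-\log\lambda_\pm(A')|\le4\eta(A-A')$.*

**(b)** *The minimum of $\lambda_-$ over $\mathcal B_R$ equals $w$.*

**(c)** *A tensor $A\ne0$ has the iTRIP if and only if $\lambda_-(A)$ stays bounded away from zero as $\omega\to0$. In that case, $f_\omega$ has Lipschitz constant $O(1/\omega)$ on the ball of radius $\omega$ around $A$.*

*Proof.* (a) By Lemma 3.2, applied in both directions, each of the two norms in (4.4) changes at most by the factor $\exp(\eta(A-A'))$.

(b) Lemma 3.3 gives $\lambda_-\ge w$. Let $A$ have the single nonzero entry $R$ at $(j,t)$, and let $z$ be the unit vector that selects the nonzero column of each $X_i$. Then (4.4) equals $w_j(t)$.

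(c) After orthogonal transformations, $X_i=[U_i\Sigma_i,0]$. Write $u_{i,a}^T=(U_i)_{a,:}$. By the equality case in (3.3),
$$\bar H^{-1/2}H\bar H^{-1/2}\to\sum_{s\in S(j)}\bigotimes_i\operatorname{diag}\big(u_{i,s_i}u_{i,s_i}^T,\ I/n_i\big)\qquad(\omega\to0).$$
The limit is block diagonal. Its blocks are positive multiples of
$$P_J=\sum_{s\in S(j)}\bigotimes_{i\notin J}u_{i,s_i}u_{i,s_i}^T,\qquad J\subset K .$$
A null vector of $P_J$, tensored with nonzero vectors in the modes of $J$, is a null vector of $P_\emptyset$. So the limit is positive definite if and only if $P_\emptyset$ is. Requiring this for all $j$ is the iTRIP. The last claim follows from (a), (2.5) and the local form of (4.2). ∎

## 5 A Microstep with the Optimal Order of Stability

To compare different methods, we have to fix how closely they follow ALS. For $A\ne0$, let $\mathcal A(A)$ be the space of tensors whose slices lie in the range of $\bigotimes_iU_i$. Let $\sigma(A)$ be the smallest diagonal entry of $\Sigma_1,\dots,\Sigma_k$.

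**Definition 5.1 (Consistency with ALS).** A family of maps $g_\omega:\mathbb V\to\mathbb V$ is *consistent* if there is $c>0$ with the following property. Whenever $A\neq0$ and $0<\omega\le\sigma(A)$, we have $g_\omega(A)\in\mathcal A(A)$ and
$$\|g_\omega(A)-B\|_S^2\le\|\tilde A-B\|_S^2+c\,\frac{\omega^2}{\sigma(A)^2}\|\tilde A\|^2\qquad\text{for all }\tilde A\in\mathcal A(A).$$

Let all weights be positive, and fix $\beta>0$. We define $f_\omega^\beta$ by adding to (2.1) the penalty
$$\beta\,N^T\Big(\bigotimes_i\big(I+\omega_i^2\Sigma_i^{-2}\big)-I\Big)N. \tag{5.1}$$
For product weights, this is $\beta$ times the penalty that the method of [7] has under full sampling. It changes only the diagonal of the normal equation.

**Theorem 5.2 (Optimal order).** *Fix $R>0$.*

**(a)** *The families $f_\omega$ and $f_\omega^\beta$ are consistent. Parts (a)–(c) of Theorem 4.1 hold for $f_\omega^\beta$ with $w+\beta q_1$ in place of $w$. In particular, its Lipschitz constant on $\mathcal B_R$ is $O(\omega^{-2})$ as $\omega\to0$, for every $k$ and every sampling set.*

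**(b)** *Let $\rho\ge1$, and let no sampled entry of $B$ be zero. For every consistent family, there is $c'>0$ such that its Lipschitz constant on $\mathcal B_R$ is at least $c'\omega^{-2}$ for all small $\omega$.*

*Proof.* (a) Let $\omega\le\sigma(A)$. Every term in the penalties (2.1) and (5.1) is then at most a constant times $\omega^2\sigma(A)^{-2}\|N\|^2$. Comparing the minimizer with the core of $\tilde A$ proves consistency.

In the notation of Section 3, the penalty (5.1) appends to $\Psi$ the blocks of $\sqrt\beta\,\bar\Psi$ with $J\ne\emptyset$. This family of blocks is closed under $J\mapsto J\cup\{i\}$, so the proofs of Lemmas 3.1 and 3.2 are unchanged. Moreover, $X_1^TX_1\preceq(1-q_1)G_1$ if $\|X_1\|_2\le R$, and $X_i^TX_i\preceq G_i$ for all $i$. In the situation of Lemma 3.3, the new normal matrix thus satisfies
$$H+\beta(\bar H-\Phi^T\Phi)\succeq(w+\beta q_1)\bar H .$$
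With this inequality in place of Lemma 3.3, the proofs of Lemma 3.4 and Theorem 4.1(a)–(c) carry over. Finally, $q_1\asymp\omega^2/R^2$.

(b) Since $\rho\ge1$, there are $j$, $s\in S(j)$ and $t\notin S(j)$ with $\operatorname{dist}(s,t)=1$. Put
$$a=\frac R2,\qquad h=\frac{2\sqrt c\,\|B\|_S}{|B(j)_s|}\,\omega,\qquad v_\pm=ae_t\pm he_s,$$
and let $\omega$ be so small that $h\le a$ and $\omega\le a$. Let $A_\pm\in\mathcal B_R$ have the single nonzero slice $v_\pm$. All matricizations of $A_\pm$ have rank one, with singular value $\sigma=\|v_\pm\|$. Hence $\mathcal A(A_\pm)$ consists of the tensors whose slices are multiples of $v_\pm$.

Let $\tilde A_\pm$ be the element of least norm among the minimizers of $\|\cdot-B\|_S$ in this space. Since $t\notin S(j)$, it satisfies $\tilde A_\pm(j)_s=B(j)_s$. It vanishes on all slices in which neither $s$ nor $t$ is sampled. Therefore
$$\|\tilde A_\pm\|\le\frac\sigma h\|\tilde A_\pm\|_S\le\frac\sigma h\|B\|_S .$$
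By the Pythagorean identity and consistency,
$$\|g_\omega(A_\pm)-\tilde A_\pm\|_S^2\le\frac{c\,\omega^2\|B\|_S^2}{h^2}=\frac{B(j)_s^2}{4}.$$

So both entries $g_\omega(A_\pm)(j)_s$ have the sign of $B(j)_s$ and modulus at least $|B(j)_s|/2$. The entries at $t$ are $\pm a/h$ times these, and hence differ by at least $a|B(j)_s|/h$. Since $\|A_+-A_-\|=2h$, the Lipschitz constant is at least $a|B(j)_s|/(2h^2)$. ∎

Thus the original microstep has the optimal order for $\rho=1$ and loses a factor $\omega^{1-\rho}$ for $\rho\ge2$.

## 6 Transfer to d-Dimensional Formats

Consider a tree tensor network and one of its cores. Removing this core splits the tree into $k$ branches. We merge the modes of branch $i$ into one mode of size $n_i$, and the modes attached to the core itself into one of size $n_0$. In a representation of minimal rank, the contraction of branch $i$ spans the range of $A^{(i)}$. So Definition 2.1 changes only the chosen core, and all results apply. A sweep with fixed $\omega$, understood as the composition of these maps, is again real analytic.

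For an inner core of a tensor train, each $S(j)$ is a set of positions in a matrix. Theorem 4.1(d) then gives the following complete list.

| Nonempty sampling sets $S(j)$ | $\rho$ | $L_1$ | $L_{\rm tr}$ |
|---|---|---|---|
| all are complete | 0 | $\omega^{-1}$ | $\omega^{-2}$ |
| one of them misses an entire row and an entire column | 2 | $R^2\omega^{-3}$ | $R^2\omega^{-4}$ |
| all other cases | 1 | $R\,\omega^{-2}$ | $R\,\omega^{-3}$ |

For uniform mode size $n$, core $\mu$ has $\rho=2$ whenever there are fewer than $n^{\min(\mu-1,d-\mu)}$ samples.

In Theorem 4.4, the factor $\sqrt{n_1n_2/|S|}$ merely rescales the sampled norm of the data to the whole slice. The factor $\sqrt{n_i/\ell_i}$ is an additional loss, which grows exponentially with $d$ for central cores and polynomially many samples. It cannot be avoided by restricting the ranks to two or any larger bound, since the tensors $A_\pm$ in that proof have TT-ranks at most two. By (2.5), it is absent for perturbations whose matricizations $\Delta^{(i)}$ have rows of equal norm.

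The quadratic bound of Theorem 4.1(c) concerns the edges adjacent to the active core. Rank changes at other edges are covered by the Lipschitz bound.

## 7 Conclusions

Although it is defined through singular vectors and inverse singular values, the SALSA microstep is one analytic map across all ranks. As the regularization vanishes, its worst-case sensitivity grows at a rate determined by the covering radius of the sampling set, while adjacent truncations enter only quadratically. An additional diagonal penalty reduces the growth of the Lipschitz constant to the order $\omega^{-2}$, which is optimal among consistent methods whenever $\rho\ge1$.

These results concern exactly solved microsteps. We make no claim about the convergence of the full iteration, and the effect of the additional penalty on reconstruction quality remains to be tested.
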